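\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\pf}[1]{\noindent\textbf{Proof of #1:}}
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{\bf A Note on the Identifiability of Degree-Corrected Block Models with Hidden Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the communities of a Degree-Corrected Stochastic Block Model must be for identifiability when up to $d\geq1$ pairs per node are hidden in arbitrary positions. The answer is $d+2$, unless the connection matrix has a direct summand from an explicit family of staircase matrices. In that case it is $2d+1$, $2d+2$ or $2d+3$, according to the summand. Without degree correction there are no exceptions. We also give a polynomial-time reconstruction algorithm and a consistent estimator.
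\end{abstract}

\section{Introduction}
In the Stochastic Block Model (SBM) of \citet{holland}, the probability of an edge depends only on the communities of its endpoints. The Degree-Corrected Stochastic Block Model (DCSBM) of \citet{karrer} multiplies this probability by a weight for each endpoint. \citet{park} observed that the usual identifiability argument for the DCSBM uses the diagonal of the mean matrix, which a network without self-loops does not reveal. They proved that three members per community make up for the missing diagonal, and that two members may not. A network often has other missing entries, because some pairs were never tested, were withheld, or were set aside for validation. This suggests a question: \emph{what replaces the number three when each node can lose $d$ further entries, and we have no control over which ones?}

Work on partially observed block models has mostly assumed a random sampling design \citep{chen14,gao,tabouy}. Arbitrary patterns are covered by deterministic results on low-rank completion, at a price. For example, Theorem 3 of \citet{chen13} applies to a full rank block model only if every community has at least $16(d+1)$ members, and it needs more when the degree parameters are uneven. The counting argument of \citet{park} extends to give the sufficient size $2d+3$. In this note, we find the exact size for every connection matrix. It is usually $d+2$, which is just enough to leave each node one observed pair in each community. We classify all the exceptions. They include every positive connection matrix with two communities, but almost none with three or more, and Example 2 of \citet{park} belongs to the simplest exceptional class. For the SBM, and for positive connection matrices that are not exceptional, we recover the parameters from the observed means in polynomial time at size $d+2$. We also show that the same threshold, to first order, permits consistent estimation from one sparse network.

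\section{Model Description}
We follow the notation of \citet{park}. A DCSBM on the node set $[n]=\{1,\dots,n\}$ with hidden pairs has the following components.

\begin{enumerate}
\item \textbf{Membership Matrix $Z$}: an $n\times K$ binary matrix encoding labels $z_i\in[K]$. The communities $C_k=\{i\mid z_i=k\}$ are nonempty.

\item \textbf{Degree Parameter Matrix $\Theta$}: a diagonal matrix with entries $\theta_i>0$.

\item \textbf{Connection Matrix $B$}: a real symmetric $K\times K$ matrix whose rows $B_1,\dots,B_K$ are nonzero and pairwise non-proportional. Every symmetric full rank matrix qualifies.

\item \textbf{Mask $H$}: sets $H_i\subset[n]$ such that $i\in H_i$, and $j\in H_i$ if and only if $i\in H_j$. The pair $(i,j)$ is observed when $j\notin H_i$. We call $H$ a $d$-mask if $|H_i|\leq d+1$ for all $i$.
\end{enumerate}

The adjacency matrix $A$ satisfies $\mathbb{E}[A_{ij}]=\Delta_{ij}$ on the observed pairs, where $\Delta=\Theta ZBZ^\top\Theta$. By an SBM we mean a system with $\Theta=I_n$, and there we only require the rows of $B$ to be distinct.

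Two systems $\{Z,\Theta,B\}$ and $\{\tilde Z,\tilde\Theta,\tilde B\}$, possibly with different numbers of communities, have the same observed means if
\begin{equation}\label{agree}
\Delta_{ij}=\tilde\Delta_{ij}\qquad\text{whenever } j\notin H_i.
\end{equation}
They are \emph{equivalent} if $\tilde Z=ZP$, $\tilde B=P^\top DBDP$ and $\tilde\Theta=\Theta\,\diag(ZD^{-1}1_K)$ for a permutation matrix $P$ and a positive diagonal matrix $D$. In other words, the partitions coincide, $\tilde\theta_i/\theta_i$ is constant on each community, and $\Delta=\tilde\Delta$.

We next define the exceptional matrices. For $L\geq1$ and $t>0$ with $t\neq1$, let $T_L(t)$ be the $L\times L$ matrix with entries $t^{\ind{k+l>L}}$. Thus
\[
T_1(t)=\begin{bmatrix}t\end{bmatrix},\qquad
T_2(t)=\begin{bmatrix}1&t\\t&t\end{bmatrix},\qquad
T_3(t)=\begin{bmatrix}1&1&t\\1&t&t\\t&t&t\end{bmatrix}.
\]
Subtracting consecutive rows shows that $T_L(t)$ has full rank. We say that $B$ has a \emph{staircase summand} of order $L$ if some $P^\top DBDP$ is block diagonal with blocks $F$ and $B'$, where $B'$ may be empty and
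\[
F=\pm T_L(t)\quad\text{(type I)}\qquad\text{or}\qquad
F=\pm\begin{bmatrix}0&T_L(t)\\T_L(t)&0\end{bmatrix}\quad\text{(type II)}.
\]
We need two lemmas.

\begin{lemma}\label{lem1}
If $f$ and $g$ are nonconstant functions on the same set, there are points $p,p'$ with $f(p)\neq f(p')$ and $g(p)\neq g(p')$.
\end{lemma}
\pf{Lemma \ref{lem1}} Take $a,b$ with $f(a)\neq f(b)$. If $g(a)\neq g(b)$, we are done. Otherwise take $c$ with $g(c)\neq g(a)=g(b)$, and note that $f(c)$ differs from $f(a)$ or from $f(b)$. \epf

For vectors $v$ and $v'$, write $v\to_m v'$ \emph{with factor} $\lambda>0$ if $v'$ and $\lambda v$ differ in coordinate $m$ and in no other coordinate. The second lemma multiplies such factors around a cycle, as one does in a gain graph \citep{zaslavsky}.

\begin{lemma}\label{lem2}
Let $B$ be a symmetric matrix, and let $R=\{k_1,\dots,k_L\}$ and $M=\{m_1,\dots,m_L\}$ each consist of $L\geq1$ distinct indices. Suppose that $B_{k_j}\to_{m_j}B_{k_{j+1}}$ with factor $\lambda_j$ for every $j$ modulo $L$, and put $t=(\lambda_1\cdots\lambda_L)^{-1}$.
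\begin{enumerate}
\item[(a)] We have $t\neq1$, and each row indexed by $R$ has support exactly $M$. Moreover, $B_{k_jm_l}=a_jb_l\,t^{\ind{l<j}}$ for $j,l\in[L]$, with $a_j>0$ and $b_l\neq0$.
\item[(b)] If $M=R$, then $m_j=k_{c-j}$ for some integer $c$ and all $j$, and $B$ has a staircase summand of type I and order $L$.
\end{enumerate}
\end{lemma}
\pf{Lemma \ref{lem2}} (a) Following coordinate $m_j$ through the $L-1$ steps from $k_{j+1}$ to $k_j$ gives
\begin{equation}\label{jump}
B_{k_{j+1}m_j}=t\lambda_jB_{k_jm_j}.
\end{equation}
The left side differs from $\lambda_jB_{k_jm_j}$, so $t\neq1$ and $B_{k_jm_j}\neq0$. For $m\notin M$, a full turn gives $B_{k_jm}=t^{-1}B_{k_jm}$, so $B_{k_jm}=0$. The formula follows from \eqref{jump}, with $a_j=\lambda_1\cdots\lambda_{j-1}$ and $b_l=B_{k_1m_l}$.

(b) The case $L=1$ is immediate, so let $L\geq2$. Write $m_j=k_{\pi(j)}$ and $w_{jl}=\log|B_{k_jk_l}|$, with indices modulo $L$. By \eqref{jump}, $w_{j+1,l}-w_{jl}=\log\lambda_j+\ind{l=\pi(j)}\log t$. Hence
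\[
\frac{w_{j+1,l+1}-w_{j,l+1}-w_{j+1,l}+w_{jl}}{\log t}=\ind{l+1=\pi(j)}-\ind{l=\pi(j)}.
\]
The left side is symmetric in $j$ and $l$. The positions where it equals $-1$ show that $\pi(\pi(j))=j$, and those where it equals $1$ show that $\pi(\pi(j)-1)=j+1$. Therefore $\pi(j+1)=\pi(j)-1$, that is, $\pi(j)=c-j$.

A cyclic shift of the indices changes $c$ by any even number we choose, so we may assume $c\in\{0,1\}$. Starting from row $k_1$ and applying \eqref{jump}, we get
\[
B_{k_jk_l}=a_jb'_l\,t^{\ind{j+l>L+c}},\qquad j,l\in[L],
\]
where $b'_l=B_{k_1k_l}\,t^{-\ind{1+l>L+c}}$. Symmetry forces $b'_l=\gamma a_l$ for a constant $\gamma\neq0$. If $c=0$, this block is a rescaling of $\pm T_L(t)$. If $c=1$, reversing the order of the indices makes it a rescaling of $\pm T_L(1/t)$. By (a), it is a direct summand. \epf

\section{The Identifiability Issue with Hidden Pairs}
\subsection{A structural result}
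Given two systems, let $E_p=\{q\mid\Delta_{pq}\neq\tilde\Delta_{pq}\}$. Equation \eqref{agree} says that $E_p\subset H_p$. If $H$ is a $d$-mask and all communities have at least $d+2$ members, it implies the following condition.

\begin{condition}\label{con}
No set $E_p$ contains a community of either system, and no union $E_p\cup E_{p'}$ contains two communities of the same system.
\end{condition}

The next proposition uses nothing else about the sizes. For later use, we allow the node set to be infinite, with $\Delta_{pq}=\theta_p\theta_qB_{z_pz_q}$ and finitely many communities.

\begin{proposition}\label{prop1}
Two SBMs satisfying Condition \ref{con} are equivalent. If two DCSBMs satisfy Condition \ref{con} and are not equivalent, then $B$ has a staircase summand $F$, and there are a community $C_m$ and nodes $p,p'$ with $C_m\subset E_p\cup E_{p'}$ and
\[
|C_m\cap\{p,p'\}|\leq
\begin{cases}
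2&\text{if $F$ has type I and order $1$},\\
1&\text{if $F$ has type I and order $2$},\\
0&\text{otherwise}.
\end{cases}
\]
\end{proposition}

\pf{Proposition \ref{prop1}} Put $r_p=\tilde\theta_p/\theta_p$, and define the vectors $x_p=B_{z_p}/r_p$ and $y_p=r_p\tilde B_{\tilde z_p}$. Then
\begin{equation}\label{xy}
q\notin E_p\quad\Longleftrightarrow\quad x_p(z_q)=y_q(\tilde z_p).
\end{equation}
Exchanging the systems exchanges $x$ and $y$, so each claim below also holds with their roles reversed.

A \emph{cell} is a class of nodes with the same triple $(z_p,\tilde z_p,r_p)$. Let $\Gamma$ be the bipartite multigraph whose vertices are the communities $C_k$ and $\tilde C_u$, and in which each cell is an edge between the two communities containing it. Two parallel edges count as a cycle. By the assumption on the rows of $B$, nodes $p,p'\in\tilde C_u$ lie in the same cell if and only if $x_p=x_{p'}$.

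\medskip
\noindent\emph{Step 1: The vertices of degree at least two are paired.}
Suppose that $p\mapsto x_p(m)$ is nonconstant on $\tilde C_u$. Then $q\mapsto y_q(u)$ is nonconstant on $C_m$, since otherwise \eqref{xy} gives $C_m\subset E_p$ for some $p\in\tilde C_u$. The converse holds by symmetry. In this situation we call $\tilde C_u$ and $C_m$ \emph{partners}. Equation \eqref{xy} also shows that, for $p,p'\in\tilde C_u$,
\begin{equation}\label{cover}
x_p(m)\neq x_{p'}(m)\quad\Longrightarrow\quad C_m\subset E_p\cup E_{p'}.
\end{equation}
If $\tilde C_u$ had two partners, Lemma \ref{lem1} and \eqref{cover} would place both in one union $E_p\cup E_{p'}$, contrary to Condition \ref{con}. Hence a vertex of degree at least two has exactly one partner, and a vertex of degree one has none.

Consequently, if a walk in $\Gamma$ goes from $C_k$ through $\tilde C_u$ to $C_{k'}$ along two distinct cells, containing $p$ and $p'$ respectively, then
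\begin{equation}\label{pass}
B_k\to_mB_{k'}\text{ with factor }r_{p'}/r_p,\quad\text{where $C_m$ is the partner of $\tilde C_u$}.
\end{equation}

\medskip
\noindent\emph{Step 2: Systems that are not equivalent produce a cycle.}
Let $\tilde C_u$ have a partner $C_m$, and let $e$ be a cell joining $\tilde C_u$ to $C_k$. For some $q\in C_m$, the number $y_q(u)$ differs from the common value of $x_p(m)$ on $e$. Then $e\subset E_q$, so $e\neq C_k$, and $C_k$ has degree at least two. Thus each component of $\Gamma$ is a single edge or has minimum degree at least two.

If all components are single edges, the partitions coincide and $r$ is constant on each community. On each block $C_k\times C_l$, the difference $\Delta-\tilde\Delta$ then vanishes everywhere or nowhere. Condition \ref{con} excludes the latter, so the systems are equivalent.

Otherwise $\Gamma$ has a cycle. For any cycle $C_{k_1},\tilde C_{u_1},\dots,C_{k_L},\tilde C_{u_L}$, let $C_{m_j}$ be the partner of $\tilde C_{u_j}$. The $m_j$ are distinct by Step 1, so Lemma \ref{lem2} applies by \eqref{pass}. For two SBMs all factors equal $1$, which contradicts $t\neq1$ and proves the first assertion. For two DCSBMs we obtain that
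\begin{equation}\label{support}
\text{each row indexed by }R=\{k_1,\dots,k_L\}\text{ has support }M=\{m_1,\dots,m_L\}.
\end{equation}

\medskip
\noindent\emph{Step 3: A cycle visits every vertex of its component.}
If $L=1$, then \eqref{pass} and \eqref{support} show that $B_k$ vanishes outside $m_1$ for every neighbor $C_k$ of $\tilde C_{u_1}$. Only one row of $B$ can do so. Thus $\tilde C_{u_1}$ has just one neighbor, and by symmetry so does $C_{k_1}$.

Let $L\geq2$, and suppose that an edge outside the cycle is incident to it. Walk from the cycle along this edge, never leave a vertex by the edge just used, and stop on reaching the cycle or an earlier vertex of the walk. The walk contains at most two of the $2L$ vertices of the cycle. By symmetry, assume that it misses $\tilde C_{u_j}$. The walk and the cycle with $\tilde C_{u_j}$ removed form a connected graph, which contains a second cycle. Coordinate $m_j$ of $B_{k_1}$ is nonzero, and by \eqref{pass} this coordinate stays nonzero when we pass through any $\tilde C_u$ with $u\neq u_j$. So $m_j$ is in the support of the rows of $B$ on the second cycle. By \eqref{support}, that cycle visits $\tilde C_{u_j}$, a contradiction.

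\medskip
\noindent\emph{Step 4: The cycle gives a summand.}
Fix a cycle, with sets $R$ and $M$. The vertex $C_{m_1}$ has a partner, so by Steps 2 and 3 it lies on a cycle, with sets $R'\ni m_1$ and $M'$. Since $B_{m_1k}\neq0$ for $k\in R$, we have $R\subset M'$. Hence $B_{km}\neq0$ for all $k\in R$ and $m\in R'$, which gives $R'\subset M$. Now
\[
|R|\leq|M'|=|R'|\leq|M|=|R|,
\]
so $R'=M$ and $M'=R$. By Step 3, the sets $R$ and $M$ are equal or disjoint.

If they are equal, Lemma \ref{lem2}(b) gives a summand of type I and order $L$. If they are disjoint, the rows in each set are supported on the other set. Lemma \ref{lem2}(a), applied to both cycles, shows that the sign of $B_{km}$ depends on neither $k\in R$ nor $m\in M$. Reversing the index $j$ turns the matrix $(t^{\ind{l<j}})$ into $tT_L(1/t)$, so $B$ has a summand of type II.

Finally, \eqref{cover} gives, for each $j$, nodes $p\in C_{k_j}$ and $p'\in C_{k_{j+1}}$ with $C_{m_j}\subset E_p\cup E_{p'}$. For type II, neither node is in $C_{m_j}$. For type I with $L\geq2$, at most one of them is, and this happens only if $c-2j\equiv0$ or $1$ modulo $L$. Exactly two residues $j$ satisfy one of these congruences, so for $L\geq3$ we can choose another $j$. \epf

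\subsection{Counterexamples}
We now show that every staircase summand causes a failure. In the first example, one hidden pair per node is enough to change the partition, although all communities have three members.

\begin{example}\label{ex1}
Consider two systems on six nodes:
\begin{align*}
z&=(1,1,1,2,2,2),&\theta&=(1,1,1,1,1,1),&B&=\frac1{10}\begin{bmatrix}1&2\\2&2\end{bmatrix};\\
\tilde z&=(1,2,2,2,1,1),&\tilde\theta&=(1,1,1,1,2,2),&\tilde B&=\frac1{10}\begin{bmatrix}1&1\\1&2\end{bmatrix}.
\end{align*}
Their mean matrices are
\[
\Delta=\frac1{10}\begin{bmatrix}1&1&1&2&2&2\\1&1&1&2&2&2\\1&1&1&2&2&2\\2&2&2&2&2&2\\2&2&2&2&2&2\\2&2&2&2&2&2\end{bmatrix},\qquad
\tilde\Delta=\frac1{10}\begin{bmatrix}1&1&1&1&2&2\\1&2&2&2&2&2\\1&2&2&2&2&2\\1&2&2&2&2&2\\2&2&2&2&4&4\\2&2&2&2&4&4\end{bmatrix}.
\]
Off the diagonal, they differ only on the pairs $\{1,4\}$, $\{2,3\}$ and $\{5,6\}$.
\end{example}

The general construction uses the fact that the exponent in $T_L(t)$ is the carry in addition modulo $L$. A different choice of digits changes the carry by a coboundary; see \citet{isaksen} for this view of carrying. Here, the degree parameters absorb the effect of wrapping around.

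\begin{example}\label{ex2}
Divide the nodes into nonempty groups $G_1,\dots,G_{2L}$. In the first system, $B=T_L(t)$, and the nodes of $G_a$ have label $\lceil a/2\rceil$ and degree parameter $1$. In the second, $\tilde B_{uv}=t^{\lfloor(u+v)/L\rfloor}$ for $u,v\in\{0,\dots,L-1\}$. This is $tT_L(1/t)$ in reverse order, so it has full rank. The nodes of $G_a$ have label $\lfloor a/2\rfloor$ modulo $L$, and their degree parameter is $t$ if $a=2L$ and $1$ otherwise. For $p\in G_a$ and $q\in G_b$,
\[
\log_t\Delta_{pq}=\left\lfloor\frac{\lceil a/2\rceil+\lceil b/2\rceil-1}{L}\right\rfloor,\qquad
\log_t\tilde\Delta_{pq}=\left\lfloor\frac{\lfloor a/2\rfloor+\lfloor b/2\rfloor}{L}\right\rfloor.
\]
The numerators are equal when $a+b$ is odd. When $a+b$ is even, they are $(a+b)/2$ and $(a+b)/2-1$ in some order. Therefore $\Delta_{pq}\neq\tilde\Delta_{pq}$ if and only if $a+b\equiv0$ modulo $2L$.

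Give $G_L$ and $G_{2L}$ size $d+1$, and give every other group size $d$, where $d\geq1$ if $L\geq2$. A $d$-mask then hides all the differences. In both systems, the smallest community has size $2d+2$ if $L=1$, size $2d+1$ if $L=2$, and size $2d$ if $L\geq3$. For $L\geq2$ the partitions differ.

For type II, take two copies of the groups, all of size $d\geq1$. Use the means above between the copies, and zero within each copy. Again a $d$-mask hides all the differences, and every community has size $2d$.
\end{example}

\subsection{Identifiability of the DCSBM}
Let $s_d(B)$ be the least positive integer $s$ with the following property. For every $n$ and every $d$-mask, if two DCSBMs satisfy \eqref{agree}, the first has connection matrix $B$, and all communities of both have at least $s$ members, then they are equivalent. Theorem 1 of \citet{park} gives the bound $3$ for $d=0$ among full rank systems. Our main result evaluates $s_d(B)$ in all cases.

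\begin{theorem}\label{thm1}
For every $d\geq0$ and every connection matrix $B$, the value of $s_d(B)$ is given by the first applicable line below:
\[
s_d(B)=\begin{cases}
2d+3&\text{if $B$ has a staircase summand of type I, order $1$},\\
2d+2&\text{if $B$ has a staircase summand of type I, order $2$},\\
\max\{2d+1,2\}&\text{if $B$ has any other staircase summand},\\
d+2&\text{if $B$ has no staircase summand}.
\end{cases}
\]
If both systems are required to be SBMs, the corresponding value is $d+2$ for every $B$.
\end{theorem}

\pf{Theorem \ref{thm1}} Suppose that \eqref{agree} holds and that all communities have at least the stated size. This size is at least $d+2$, so Condition \ref{con} holds. By Proposition \ref{prop1}, two SBMs are then equivalent. If two DCSBMs are not equivalent, the proposition gives a staircase summand and a community $C_m\subset H_p\cup H_{p'}$. Hence
\[
|C_m|\leq2d+|C_m\cap\{p,p'\}|,
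\]
and the right side is below the stated size in each case. This proves the upper bounds.

For the lower bound $d+2$, give every community $d+1$ members, hide all pairs within $C_1$, and increase $B_{11}$ slightly. The conditions on the rows are preserved and \eqref{agree} holds, but $\Delta\neq\tilde\Delta$. This applies to both models.

For the remaining lower bounds, absorb $D$ into the degree parameters and relabel, so that $B$ is block diagonal with blocks $F$ and $B'$. Use Example \ref{ex2} for $F$, changing both signs if needed. For $B'$, add large communities that are the same in both systems. This gives counterexamples with minimum sizes $2d+2$, $2d+1$ and $2d$ for the first three lines. The last two constructions need $d\geq1$, but for $d=0$ those two lines equal $d+2$ and are already covered. \epf

When $B$ has full rank, the competing matrices in this proof can be taken to have full rank and the same size as $B$. So the theorem also holds within the class studied by \citet{park}. For $d=0$, it says that a third member is needed exactly when some community is connected only to itself. That special case parallels the two-indicator and three-indicator rules of factor analysis \citep{bollen}.

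For $d\geq1$, two communities can be harder to identify than three. Every positive $2\times2$ connection matrix is a rescaling of $T_2(t)$ with $t=B_{12}^2/(B_{11}B_{22})$, so it has $s_d(B)=2d+2$. For $K\geq3$, the rescalings of the matrices $T_K(t)$ depend on only $K+1$ parameters, so almost every positive $B$ has $s_d(B)=d+2$.

The SBM statement cannot be deduced from low rank alone. For $B=I_K$ it gives identifiability at size $d+2$, whereas Example \ref{ex2} with $L=1$ gives a second completion of rank $K$ at size $2d+2$.

\subsection{Additional remarks}
Theorem \ref{thm1} does not say how to find the parameters. At size $d+2$, rows of $\Delta$ from different communities can agree wherever both are observed, so comparing rows in pairs is not enough. We can nevertheless avoid a search over partitions.

\begin{proposition}\label{prop2}
Let $H$ be a $d$-mask, and let every community have at least $d+2$ members. Suppose that the model is an SBM, or that it is a DCSBM in which $B$ has positive entries and no staircase summand. In each case, an equivalent system can be computed from $d$ and the observed entries of $\Delta$ with $O(n^5)$ arithmetic operations and comparisons. The number $K$ need not be known or bounded.
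\end{proposition}

\pf{Proposition \ref{prop2}} Put $h=d+1$. Let $\mathbb{G}=\{1\}$ for the SBM and $\mathbb{G}=(0,\infty)$ for the DCSBM. In this proof, a \emph{multiple} has its factor in $\mathbb{G}$. In the DCSBM case $K\geq3$, because every smaller positive connection matrix is a rescaled staircase. Recall that $H_i$ contains no community and $H_i\cup H_j$ contains at most one.

\medskip
\noindent\emph{Stage 1: A list containing every row of $\Delta$.}
Let $N(i)$ be the set of nodes $j$ for which some $\lambda_{ij}\in\mathbb{G}$ satisfies $\Delta_{jq}=\lambda_{ij}\Delta_{iq}$ for all $q\notin H_i\cup H_j$. This factor is unique. For $W\subset N(i)$, let each $j\in W\setminus H_q$ cast the vote $\Delta_{jq}/\lambda_{ij}$ at $q$. Let $v_W(q)$ be the value with a strict majority, or zero if there is none. For each triple $(i,i',i'')$, put in the list the coordinatewise median of $v_{W_1}$, $v_{W_2}$ and $v_{W_3}$, where
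\[
W_1=N(i),\qquad W_2=W_1\cap N(i'),\qquad W_3=W_2\cap N(i'').
\]

Fix $i\in C_k$, and call a vote at $q$ correct if it equals $\Delta_{iq}$. Let $U_m$ be the set of nodes $j\notin C_k$ for which some multiple of $B_{z_j}$ differs from $B_k$ exactly in coordinate $m$. These sets are disjoint. This is clear for the SBM. For the DCSBM, any two such multiples agree in a positive coordinate because $K\geq3$, so they are equal. For every $p\in C_k$, the definition of $N(p)$ gives
\[
C_k\subset N(p)\subset C_k\cup\bigcup_mU_m,\qquad C_m\subset H_p\cup H_j\quad\text{for }j\in N(p)\cap U_m.
\]
Moreover, a vote at $q\in C_m$ is correct unless the voter is in $U_m$.

Let $C_k\subset W\subset N(i)$. At each $q$, at least $|W|-h>|W\setminus C_k|$ votes are cast. So $v_W$ is correct on $C_m$ unless $|W\cap U_m|>|W\setminus C_k|/2$. Hence all errors of $v_W$ lie in a single community.

We can also protect any chosen community $C_m$. Take $q^*\in C_m$ maximizing $a=|H_{q^*}\cap C_k|$, and take $i_m\in C_k\setminus H_{q^*}$. Then $N(i_m)\cap U_m\subset H_{q^*}\setminus C_k$. If in addition $W\subset N(i_m)$, each $q\in C_m$ receives at most $h-a$ wrong votes and at least $|C_k|-a>h-a$ correct votes.

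Suppose that the errors of $v_{W_1}$ lie in $C_m$, and choose $i'=i_m$. The errors of $v_{W_2}$ then avoid $C_m$ and lie in some $C_{m'}$. With $i''=i_{m'}$, the errors of $v_{W_3}$ avoid both communities. At each coordinate at most one of the three vectors is wrong, so their median is row $i$ of $\Delta$.

\medskip
\noindent\emph{Stage 2: Selecting the communities.}
For each listed vector $g$, let $S(g)$ be the set of nodes $p$ for which some $\lambda_p\in\mathbb{G}$ satisfies $\Delta_{pq}=\lambda_pg_q$ for all $q\notin H_p$. Keep the distinct sets $S(g)$ with more than $h$ members. Then repeat the following step: find a node lying in exactly one remaining set, output that set, and delete all sets that meet it.

If $g$ is a multiple of row $i$ of $\Delta$, then $S(g)=C_{z_i}$, since each node has an observed pair in each community. So every community is kept. By induction, each output is a community, and each community remains until it is output. We must show that a suitable node exists as long as sets remain.

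For a kept set $S=S(g)$, put $x_p=\theta_pB_{z_p}/\lambda_p$ and $y_q=g_q/\theta_q$. Then
\begin{equation}\label{fit}
x_p(z_q)=y_q\qquad\text{for }p\in S,\ q\notin H_p.
\end{equation}
As in Step 1 of Proposition \ref{prop1}, the vectors $x_p$ vary over $S$ in at most one coordinate. In particular, $x_p$ is constant on each $S\cap C_k$. If $S\subset C_k$, then \eqref{fit} and $|S|>h$ show that $g$ is a multiple of a row of $\Delta$, so $S=C_k$. Otherwise we call $S$ \emph{spurious}, and we call the varying coordinate $m$ its \emph{direction}. By \eqref{fit}, $y$ is then nonconstant on $C_m$, and
\begin{equation}\label{split}
S\subset H_q\cup H_{q'}\qquad\text{whenever }q,q'\in C_m\text{ and }y_q\neq y_{q'}.
\end{equation}

By Lemma \ref{lem1} and \eqref{split}, two spurious sets of direction $m$ have a union of size at most $2h$, so they intersect. Hence the rows $B_k$ of all communities meeting such sets are multiples of one another outside coordinate $m$. Form a bipartite graph by joining a community to a direction when it meets a remaining spurious set of that direction. A cycle in this graph would satisfy the hypothesis of Lemma \ref{lem2}. For the SBM this contradicts $t\neq1$. For positive $B$ it forces $M=R=[K]$ and gives a staircase summand. So the graph is a forest.

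If no spurious set remains, any node of a remaining set is suitable. Otherwise the forest has a leaf. A direction in use has at least two neighbors, so the leaf is a community $C_k$. All remaining spurious sets meeting $C_k$ therefore have the same direction $m$. For each of them, replace $g$ by a multiple so that $x_p=B_k$ on $S\cap C_k$. Then every $x_p$ agrees with $B_k$ outside $m$, so a node in two of these sets has the same $x_p$ in both. Define the nonempty set
\[
Q(S)=\{q\in C_m\mid y_q\neq B_{km}\}.
\]
These sets are nested. Indeed, suppose that $q\in Q(S)\setminus Q(S')$ and $q'\in Q(S')\setminus Q(S)$. Then \eqref{split} gives $S\cup S'\subset H_q\cup H_{q'}$, while \eqref{fit} gives $S\cap S'\subset H_q\cap H_{q'}$. Thus $|S|+|S'|\leq2h$, a contradiction.

Take $q$ in the smallest $Q(S)$. By \eqref{fit}, $H_q$ contains every node of $C_k$ that lies in a remaining spurious set. Since $|C_k|>h$, some node lies only in $C_k$, as required.

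Once the partition is known, choose one node $i$ in each community, set $\theta_j=\lambda_{ij}$ on that community, and read each entry of $B$ from an observed pair. Each of the $n^3$ triples takes $O(n^2)$ operations, since a strict majority can be found in linear time. Removing duplicates by sorting and performing at most $n$ selection steps take $O(n^5)$ further operations. \epf

Our last result replaces exact means by one observed network. Fix $K$, $\kappa\geq1$ and $0<\beta<\alpha$. Let $\mathcal{P}_n$ consist of all triples with $K$ communities of size at least $\alpha n$, degree parameters in $[1/\kappa,\kappa]$, and a symmetric matrix in $[0,\kappa]^{K\times K}$, with no condition on its rows.

\begin{proposition}\label{prop3}
Let $\{Z_n,\Theta_n,B\}\in\mathcal{P}_n$, where $B$ is a fixed connection matrix with no staircase summand. Take any deterministic masks with $|H_i|\leq\beta n$. Let the observed $A_{ij}$, $i<j$, be independent Bernoulli variables with means $\rho_n\Delta_{ij}$, where $n\rho_n\to\infty$. Let $\{\hat Z,\hat\Theta,\hat B\}$ minimize $\sum_i\sum_{j\notin H_i}(A_{ij}-\rho_n\hat\Delta_{ij})^2$ over $\mathcal{P}_n$. Then, in probability,
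\[
\frac1{n^2}\sum_{i,j}(\hat\Delta_{ij}-\Delta_{ij})^2\to0\qquad\text{and}\qquad\min_\pi\frac1n\big|\{i\mid\hat z_i\neq\pi(z_i)\}\big|\to0,
\]
where $\pi$ ranges over the permutations of $[K]$.
\end{proposition}

\pf{Proposition \ref{prop3}} Let $\Xi$ equal $A-\rho_n\Delta$ on observed pairs and zero elsewhere. We bound $\Xi$ as in \citet{guedon}. For $u,v\in\{\pm1\}^n$, the quantity $u^\top\Xi v$ is a sum of independent centered terms bounded by $2$, with total variance at most $2\kappa^3\rho_nn^2$. Bernstein's inequality and a union bound over the $4^n$ choices give $\max_{u,v}|u^\top\Xi v|=O_P(n\sqrt{n\rho_n})$. By bilinearity, the bound extends to $u,v\in[-1,1]^n$. The matrix $\hat\Delta-\Delta$ is a sum of $2K^2$ matrices of rank at most one with entries bounded by $\kappa^3$. Comparing the objective at $\hat\Delta$ and at $\Delta$ therefore yields
\begin{equation}\label{ls}
\frac1{n^2}\sum_i\sum_{j\notin H_i}(\hat\Delta_{ij}-\Delta_{ij})^2\leq\frac{2\langle\Xi,\hat\Delta-\Delta\rangle}{\rho_nn^2}=O_P\big((n\rho_n)^{-1/2}\big).
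\end{equation}
It now suffices to prove a deterministic statement. If the left side of \eqref{ls} tends to zero along a sequence of triples $\{\tilde Z_n,\tilde\Theta_n,\tilde B_n\}\in\mathcal{P}_n$ with $n\to\infty$, then both errors in the proposition tend to zero along a subsequence.

Let $\mu_n$ be the empirical distribution of $(z_i,\tilde z_i,\theta_i,\tilde\theta_i)$ on the compact space $X=[K]^2\times[1/\kappa,\kappa]^2$. Pass to a subsequence on which $\mu_n\to\mu$ weakly and $\tilde B_n\to\tilde B$. For $p,q\in X$, put
\[
f(p,q)=\theta_p\theta_qB_{z_pz_q}-\tilde\theta_p\tilde\theta_q\tilde B_{\tilde z_p\tilde z_q},
\]
and define $f_n$ in the same way with $\tilde B_n$. Then $f$ is continuous and $f_n\to f$ uniformly. Regard the support $V$ of $\mu$ as a node set. It carries two systems, and each of their communities has mass at least $\alpha$.

We claim that $\mu(E_p)\leq\beta$ for every $p\in V$. Otherwise, for some $\varepsilon>0$, the open set $G=\{q\in X\mid|f(p,q)|>2\varepsilon\}$ has mass greater than $\beta$. There is an open neighborhood $O$ of $p$ such that $|f_n|>\varepsilon$ on $O\times G$ for large $n$. The left side of \eqref{ls} is then at least $\varepsilon^2\mu_n(O)(\mu_n(G)-\beta)$. Since $\mu(O)>0$, this has a positive lower limit, a contradiction.

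As $\beta<\alpha$, Condition \ref{con} holds on $V$. The matrix $\tilde B$ has no zero row, since for a node $p$ with such a row, $E_p$ would contain each $C_m$ with $B_{z_pm}\neq0$. Merge any communities whose rows in $\tilde B$ are proportional, absorbing the positive factors into $\tilde\theta$. This preserves the means and Condition \ref{con}, and it produces a DCSBM. By Proposition \ref{prop1}, that system is equivalent to the true one. In particular, it has $K$ communities, so nothing was merged. Thus $f=0$ on $V\times V$, and $\tilde z=\pi(z)$ on $V$ for a permutation $\pi$. Weak convergence now gives $\iint f_n^2\,d\mu_n\,d\mu_n\to0$ and $\mu_n\{\tilde z\neq\pi(z)\}\to0$. \epf

Neither main assumption of Proposition \ref{prop3} can be dropped. If $\beta=\alpha$, all pairs within a community of size $\alpha n$ can be hidden, and its diagonal entry of $B$ cannot be estimated. If $B$ has a staircase summand, Example \ref{ex2} with equal groups of linear size gives a failure already at $\beta=\alpha/2$, for a suitable $\kappa$.

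\section{Conclusion}
The three-member condition of \citet{park} is the first case of a general rule. With $d$ hidden pairs per node, $d+2$ members per community identify the SBM, and they identify the DCSBM unless its connection matrix has a staircase summand. Such a summand roughly doubles the required size. Theorem \ref{thm1} and Proposition \ref{prop2} concern only the means, so they apply to weighted networks as well. The algorithm uses exact means, and the least squares estimator searches over partitions. We leave open whether a polynomial-time estimator is consistent throughout the range $\beta<\alpha$.

\end{document}
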